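# When Do Finite-Horizon Feedback Nash Equilibria Converge on Every Stabilizable and Observable Plant?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a single decision maker, the Riccati iteration converges on every stabilizable and observable plant. We ask which populations of players have the same property in discrete-time linear-quadratic (LQ) games with feedback information. First, we answer this question for all populations satisfying an explicit, generic nondegeneracy condition. Convergence holds on every such plant if and only if the players have the same discount factor and, after rescaling costs, the same output weight and the same effort-cost matrix $\Gamma$, with $\Gamma$ at most twice their total control authority. Sufficiency needs no nondegeneracy and gives geometric convergence in every state dimension. If each player pays only for its own control, the criterion says that the players are identical. Second, on a fixed plant satisfying an additional zero condition, we prove geometric convergence for sufficiently small heterogeneous players. Their cross weights must be small, their discount factors nearly equal, and their actuators nearly uncorrelated with their objectives. Third, in both convergent classes, finite-horizon strategies with individual prediction horizons approximate the infinite-horizon equilibrium costs geometrically in the shortest horizon. None of these results requires a stable plant or small total control authority.

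## 1 Introduction

A stationary feedback Nash equilibrium (FNE) of an infinite-horizon LQ game solves a system of coupled algebraic Riccati equations. A common way to find one is to solve a finite-horizon game backward from zero terminal cost and let the horizon grow. For one player, this succeeds on every stabilizable and observable plant. For several players, obtaining convergence from the model parameters is a long-standing difficulty [2, Section 6.2.3].

Huang, Yang, Mu and Mei [1] turn this procedure into a strategy in which each player has its own prediction horizon. They prove convergence when $\|A\|_2<1$ and the total influence of the controls is small. They ask for weaker conditions and for a treatment of nonzero references. Their second example, in which four different players share one cost matrix, suggested the class of games at the center of this paper.

Other results for feedback equilibria are mainly local, numerical or scalar. Nortmann et al. [3] give local convergence criteria for several iterations. Salizzoni et al. [4] identify the fixed points of the Riccati iteration and observe cycles and nonconvergence in simulations. For scalar states, Cavalagli et al. [5] show that identical players have a unique symmetric stable FNE, and Weeren et al. [6] study the long-horizon limit of two-player differential games. Open-loop equilibria have a spectral convergence theory [7, 8], and [8] points out that the feedback case lacks a comparable result. Long-time limits with many players are studied in [9, 10], in continuous time and with a separate state for each player.

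We separate a game into a *plant* $(A,B,C,D)$ and a *population*, which records the players' costs and their access to the plant's input. There are three main results.

First, Theorem 1 determines which nondegenerate populations converge on every stabilizable and observable plant. The criterion consists of three equalities and one matrix inequality. When it fails, we construct a plant on which every finite-horizon game has a unique FNE but the gains are unbounded.

Second, Theorem 2 shows that on a fixed plant without zeros on the stability boundary, heterogeneity is harmless under suitable conditions. The players and their cross weights must be small, their patience nearly equal, and their actuators nearly uncorrelated with their objectives. The constants do not depend on the number of players, and a class of large random games is covered with high probability. The correlation hypothesis cannot be dropped.

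Third, Theorem 3 transfers both convergence results to the finite-horizon strategies of [1]. With discounting, constant references are also covered. They must be common in Theorem 1 and may be individual in Theorem 2.

The main tool is an identity. When the players share a cost matrix, one Nash step has the same value as one optimal control step whose input weight depends on the continuation cost. This yields a contraction in Thompson's part metric, although we do not have monotonicity of the Nash map. The use of invariant metrics for single-agent Riccati maps is due to Bougerol [11] and Liverani and Wojtkowski [12]; see also [13]. Two-sided comparison of maps with increasing and decreasing parts is familiar from mixed monotone operators [14].

Section 2 fixes the model. Section 3 states the results, Section 4 gives two examples, and Section 5 concludes. The main proofs are in Appendices A–D.

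## 2 Preliminaries: Plants, Populations and the Riccati Iteration

**Basic Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\preceq$ for the semidefinite order, $\otimes$ for the Kronecker product and $\mathbf 1$ for the all-ones vector. The symbols $\operatorname{col}$ and $\operatorname{diag}$ denote block columns and block diagonal matrices. A matrix is Schur if its spectral radius is less than one.

**Game Setup.** There are $N$ players, and

$$x_{t+1}=Ax_t+Bv_t,\qquad y_t=Cx_t+Dv_t,\qquad v_t=\sum_{i=1}^N E^iu_t^i,$$

with $x_t\in\mathbb R^n$, $v_t\in\mathbb R^m$ and $y_t\in\mathbb R^p$. Player $i$ observes the state and minimizes

$$J^i=\frac12\sum_{t\ge1}(\delta^i)^{t-1}\Big[y_t^\top Q^iy_t+\sum_j (u_t^j)^\top R^{ij}u_t^j\Big],$$

where $Q^i\succeq0$, $R^{ii}\succ0$, $R^{ij}\succeq0$ and $0<\delta^i\le1$. The *plant* is $(A,B,C,D)$, and the *population* is $(E^i,Q^i,R^{ij},\delta^i)_{i,j}$. This is the zero-reference model of [1] with $B^i=BE^i$ and $D^i=DE^i$. Every game of that model arises by taking $v=\operatorname{col}(u^1,\dots,u^N)$.

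Define the $m\times m$ matrices

$$S^j=E^j(R^{jj})^{-1}(E^j)^\top,\qquad \Gamma^{ij}=E^j(R^{jj})^{-1}R^{ij}(R^{jj})^{-1}(E^j)^\top,\qquad \Gamma^i=\sum_j\Gamma^{ij}.$$

Here $S^j$ is the control authority of player $j$, and $\Gamma^{ij}$ measures what the effort of $j$ costs $i$. Note that $\Gamma^{ii}=S^i$.

**Standard Results.** Let $\mathcal A=\operatorname{col}(A,C)$, $\mathcal B=\operatorname{col}(B,D)$ and $\xi=\operatorname{col}(x_{t+1},y_t)=\mathcal Ax_t+\mathcal Bv_t$. Given continuation cost matrices $P=(P^i)_i$, put $M^i=\operatorname{diag}(\delta^iP^i,Q^i)$. The first-order conditions of the stage game are

$$u^j=-(R^{jj})^{-1}(E^j)^\top\mathcal B^\top M^j\xi. \tag{1}$$

They are uniquely solvable exactly when

$$H(P)=I+\mathcal B\sum_jS^j\mathcal B^\top M^j$$

is nonsingular. In that case $\xi=\Xi x_t$, where $\Xi=H(P)^{-1}\mathcal A=\operatorname{col}(F,G)$. Equation (1) gives the gains $u^j=K^jx_t$, and the new cost matrices are

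$$\Phi^i(P)=\Xi^\top\Big(M^i+\sum_jM^j\mathcal B\,\Gamma^{ij}\mathcal B^\top M^j\Big)\Xi. \tag{2}$$

The *Riccati iteration* is $P_{k+1}=\Phi(P_k)$ with $P_0=0$. We write $K_k^i$ for the gains at $P_k$. If $H(P_k)$ is nonsingular for all $k<T$, the $T$-stage game has a unique FNE, with first-stage gains $K^i_{T-1}$ and cost matrices $P_T^i$ [2, Corollary 6.1], [1, Section 2].

A stationary linear profile with closed-loop matrix $F$ is *stabilizing* if every $\sqrt{\delta^i}F$ is Schur. It is an *FNE* if no player $i$ can lower its cost, from any initial state, by a control sequence along which $(\delta^i)^t\|x_t\|^2\to0$. These deviations include those allowed in [1].

**Lemma 1.** *Let $P^i\succeq0$ for all $i$, and let $H(P)$ be nonsingular. A stabilizing profile is an FNE with costs $\frac12x_1^\top P^ix_1$ if and only if its gains are given by (1) and $P=\Phi(P)$.*

*Proof.* A deviation at the first stage only is admissible. Hence an FNE satisfies (1), and its cost equation is $P=\Phi(P)$. Conversely, suppose player $i$ departs from its feedback by $e_t$. Completing the square shows that its stage cost plus $\frac12\delta^ix_{t+1}^\top P^ix_{t+1}-\frac12x_t^\top P^ix_t$ equals

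$$\tfrac12e_t^\top\big(R^{ii}+(E^i)^\top\mathcal B^\top M^i\mathcal BE^i\big)e_t\ge0.$$

Summing with discount weights proves the claim, as in [1, Appendix D]. ∎

## 3 Convergence of the Riccati Iteration and Finite-Horizon Strategies

We use the convergence condition of [1], with its requirement $\|F^*\|<1$ replaced by the coordinate-free, discounted notion of stability above.

**Condition 1.**

1. Every $H(P_k)$ is nonsingular.
2. The sequences $P_k$ and $K_k$ have finite limits $P^*$ and $K^*$.
3. The profile $K^*$ is stabilizing.

### 3.1 Necessary and Sufficient Parameter Conditions

In this subsection we assume that $S^i\ne0$ and $Q^i\neq0$ for all $i$, and that $S:=\sum_iS^i\succ0$. The last assumption only removes input directions that no player can use.

A plant is *admissible* if, for every $i$, the pair $(\sqrt{\delta^i}A,B)$ is stabilizable and the pair $(Q^iC,A)$ is observable. A population is *universally convergent* if Condition 1 holds on every admissible plant, of any state dimension.

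**Definition 1.** A population is *balanced* if, after each $J^i$ is multiplied by a suitable positive constant,

$$\delta^i=\delta,\qquad Q^i=Q,\qquad \Gamma^i=\Gamma\qquad\text{for all }i.$$

Rescaling costs does not change the equilibria. We always use this normalization for balanced populations. Their players may have different actuators and conflicting preferences about who should act.

**Definition 2.** A population is *nondegenerate* if there are $b\in\mathbb R^m$ and $c\in\mathbb R^p$, with all $b^\top S^ib>0$ and $c^\top Q^ic>0$, such that

$$\det\begin{bmatrix}\Theta&\mathbf 1\\ \mathbf 1^\top&0\end{bmatrix}\ne0,\qquad \Theta_{ij}=\delta^j\,\frac{b^\top\Gamma^{ij}b}{b^\top S^jb}\cdot\frac{c^\top Q^jc}{c^\top Q^ic}. \tag{3}$$

The matrix $\Theta$ is unchanged by rescaling costs. If $R^{ij}=0$ for $j\ne i$, then $\Theta=\operatorname{diag}(\delta^1,\dots,\delta^N)$ and (3) holds. The determinant is a polynomial in the cross weights. So, whatever the other data are, (3) holds for all sufficiently small cross weights and for almost all cross weights.

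**Theorem 1 (Classification).**

1. *A balanced population with $\Gamma\preceq2S$ is universally convergent. On each admissible plant, all players have the same cost matrix $P_k$, and $P_k$ and $K_k$ converge geometrically. Every common terminal cost matrix $P_0\succeq0$ gives the same limit. The limit is the only stabilizing FNE in which all players have the same cost matrix.*

2. *Suppose in addition that $\Gamma\prec2S$. Consider single-agent control of the plant with input $v$, output weight $Q$ and discount factor $\delta$. Let $V_n$ be the optimal $n$-stage cost matrix for the input weight $S^{-1}\Gamma S^{-1}$. Let $U$ be the optimal infinite-horizon cost matrix for the input weight $(2S-\Gamma)^{-1}$. Then $0\prec V_n\preceq P^*\preceq U$ and, with $\kappa=\lambda_{\max}(V_n^{-1}U)$,*
$$\|P_k-P^*\|\le\kappa\|U\|\,(1-1/\kappa)^{\lfloor k/n\rfloor}\qquad(k\ge n). \tag{4}$$

3. *Suppose that a population is balanced with $\Gamma\not\preceq2S$, or is nondegenerate and not balanced. Then there is an admissible plant on which every $H(P_k)$ is nonsingular and the gains $K_k$ are unbounded.*

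*In particular, a nondegenerate population is universally convergent if and only if it is balanced and $\Gamma\preceq2S$.*

Items 1 and 2 are proved in Appendix A, and item 3 in Appendix B. For $N=1$ we have $\Gamma=S$, and item 1 is the classical theorem. The bound (4) requires only two single-agent computations.

**Corollary 1.**

1. *If $R^{ij}=0$ for $j\ne i$, the population is universally convergent if and only if, after rescaling costs, all players have the same $(S^i,Q^i,\delta^i)$.*
2. *Suppose the players have the same $E^i$, $Q^i$ and $\delta^i$, with $R^{ii}=R$ and $R^{ij}=\theta R$ for $j\neq i$. The population is universally convergent if and only if $(N-1)\theta\le2N-1$.*

*Proof.* In the first case the population is nondegenerate and $\Gamma^i=S^i$. If it is balanced, then $\Gamma=S/N\preceq2S$. In the second case it is balanced with $\Gamma=(1+(N-1)\theta)S/N$. ∎

### 3.2 Many Small Heterogeneous Players

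In item 3 of Theorem 1, the plant is chosen after the population. We now fix the plant and let each player hold a small share of the total authority. The total itself can be arbitrarily large.

**Theorem 2 (Small players).** *Fix a plant, $\delta\in(0,1]$, $S\succ0$, $Q\succeq0$ and $L>0$. Assume that $(\sqrt\delta A,B)$ is stabilizable, that $(QC,A)$ is observable, and that for complex $z,v,\mu$,*

$$Az+Bv=\mu z,\quad Q(Cz+Dv)=0,\quad |\mu|=\delta^{-1/2}\quad\Longrightarrow\quad z=0. \tag{5}$$

*Then there are $\varepsilon_0,c_0>0$ and $\rho\in(0,1)$ with the following property. Let a population of any size satisfy $\max_i\|Q^i\|\le L$, $\sum_i\|S^i\|\le L$ and*

$$\varepsilon:=\Big\|\sum_jS^j\otimes Q^j-S\otimes Q\Big\|+\max_i\sum_j\|\Gamma^{ij}\|+\max_i|\delta^i-\delta|\le\varepsilon_0. \tag{6}$$

*Then Condition 1 holds, $K^*$ is an FNE, and $\max_i\|P_k^i-P^{i*}\|\le c_0\rho^k$ for all $k\ge0$.*

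The proof is in Appendix C. Observability and (5) are automatic if $D=0$ and $C^\top QC\succ0$.

Since $\Gamma^{ii}=S^i$, the second term in (6) says that each player and its cross weights are small. The first term measures the correlation between actuators and objectives. It vanishes for arbitrary objectives if $S^i=w_iS$ and $Q=\sum_iw_iQ^i$. It also vanishes for arbitrary actuators if $Q^i=Q$ and $S=\sum_iS^i$. Both can vary if they vary independently.

**Corollary 2 (Random games).** *Let $R^{ij}=0$ for $j\ne i$, $\delta^i=\delta$ and $S^i=\hat S^i/N$. Suppose the pairs $(\hat S^i,Q^i)$ are i.i.d. from a fixed law with bounded support, with $\hat S^i$ independent of $Q^i$. Suppose the plant and the means $S=\mathbb E\hat S^i$, $Q=\mathbb EQ^i$ satisfy the assumptions of Theorem 2. Then its conclusions hold with probability at least $1-c_1e^{-N/c_1}$, for some $c_1>0$ independent of $N$.*

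*Proof.* The middle term of (6) is $O(1/N)$. Apply Hoeffding's inequality to each entry of $N^{-1}\sum_j\hat S^j\otimes Q^j$, whose mean is $S\otimes Q$. ∎

The product structure is necessary even for the first step of the iteration to be well defined on all plants, however small the players are.

**Proposition 1.** *If $\sum_jS^j\otimes Q^j$ is not of the form $S\otimes Q$, there is a plant with $n=1$, $A=0$ and $B=0$ for which $H(0)$ is singular. The matrix $C$ can be chosen freely.*

*Proof.* Let $f(b,c)=\sum_j(b^\top S^jb)(c^\top Q^jc)$. For directions $b'$ and $c'$, put

$$\Delta=f\,\partial_{b'}\partial_{c'}f-\partial_{b'}f\,\partial_{c'}f.$$

Suppose that $\Delta$ vanishes identically. Near a point $(b_0,c_0)$ with $f>0$, the mixed derivatives of $\log f$ then vanish, so $f(b,c)f(b_0,c_0)=f(b,c_0)f(b_0,c)$. This polynomial identity holds everywhere and makes $\sum_jS^j\otimes Q^j$ a product. Hence $\Delta\ne0$ for some $b,c,b',c'$.

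Let $\Lambda=\operatorname{diag}(1,\eta)$ and $D=\omega\,[c\ c']\Lambda[b\ b']^\top$. Put $\tilde S^j=[b\ b']^\top S^j[b\ b']$ and $\tilde Q^j=[c\ c']^\top Q^j[c\ c']$. The nonzero eigenvalues of $\sum_jS^jD^\top Q^jD$ are those of the $2\times2$ matrix $\omega^2\sum_j\tilde S^j\Lambda\tilde Q^j\Lambda$. Its determinant is $\omega^4\eta(\Delta/4+O(\eta))$.

For small $\eta$ of the appropriate sign, this matrix has a negative real eigenvalue. Choose $\omega$ to make that eigenvalue $-1$. Then $\det H(0)=\det(I+\sum_jS^jD^\top Q^jD)=0$. ∎

### 3.3 Finite-Horizon Strategies and Cost Approximation

Under the finite-horizon strategy of [1], player $i$ fixes a horizon $T^i$ and applies $u_t^i=K^i_{T^i-1}x_t$ at every stage. Let $\tilde J^i(x_1)$ be its resulting infinite-horizon cost, and let $T_h=\min_iT^i$.

**Theorem 3 (Individual horizons).** *Under the assumptions of Theorem 1(1) on an admissible plant, or those of Theorem 2, there are $T_0$, $c_2>0$ and $\rho\in(0,1)$ such that the following holds. Whenever $T_h\ge T_0$, the finite-horizon strategies are stabilizing and*

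$$\Big|\tilde J^i(x_1)-\tfrac12x_1^\top P^{i*}x_1\Big|\le c_2\rho^{T_h}\|x_1\|^2\qquad\text{for all }i\text{ and }x_1.$$

*In the setting of Theorem 2, the constants do not depend on the population or its size.*

The proof is in Appendix D.

**Remark (References).** Let $\delta<1$, and replace $y_t$ in $J^i$ by $y_t-l^i$. Append a constant coordinate $1$ to the state and to the output, and use the weights

$$\bar Q^i=\begin{bmatrix}Q^i&-Q^il^i\\-(l^i)^\top Q^i&(l^i)^\top Q^il^i+1\end{bmatrix}.$$

This only adds a constant to each stage cost. The new mode is stable after discounting, and it is observed through $\bar Q^i$ or any average of such matrices. Stabilizability, observability and (5) are therefore preserved. Thus Theorems 1(1) and 3 cover a common constant reference. Theorems 2 and 3 cover individual constant references when their hypotheses hold for the weights $\bar Q^i$.

## 4 Examples

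### 4.1 The Four-Player Population of Huang et al.

In the second example of [1], $[E^1\ \cdots\ E^4]=[I_2\ \,O]$ for a rotation $O$, $Q^i=I_2$ and $\delta^i=0.99$. Each player gives weight $0.1$ to the controls of its own pair and weight $r_{\rm c}=0.5$ to those of the other pair. This population is balanced, with

$$S=20I_2,\qquad \Gamma=(10+100\,r_{\rm c})I_2.$$

For $r_{\rm c}\le0.3$, Theorem 1 gives convergence on every admissible plant and a unique stabilizing FNE with a common cost matrix. The continuum of such equilibria in [1, Appendix F] is possible only because $r_{\rm c}>0.3$.

For $r_{\rm c}=0.5$ we have $\Gamma=3S$. Step 1 of Appendix B then gives a plant with $\sqrt\delta A=\operatorname{diag}(\sqrt{32/37},\,0.99)$. Although $\|A\|<1$, the gains grow asymptotically by the factor $\frac98\cdot0.99\sqrt{32/37}\approx1.036$ for each added stage.

### 4.2 Conflicting Set-Points

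Let $x_{t+1}=ax_t+u_t^1+u_t^2$ and $\delta<1$, with stage costs $\frac12[(x_t-l^i)^2+(u_t^i)^2]$ and $l^1=-l^2=1$. The $k$-stage values have the form $\frac12p_kx^2+s_k^ix+\text{const}$, with $s_k^2=-s_k^1$. Backward induction gives

$$s^i_{k+1}=-l^i+\delta a\,\frac{1+\delta p_k}{1+2\delta p_k}\,s_k^i.$$

By Theorem 1, $p_k$ converges. If $\delta a>2$, however, then $|s_k^i|\ge(\delta a/2)^{k-1}$, so the players' opposing efforts grow without bound. Condition 1 for the zero-reference game therefore does not imply convergence with individual references.

Now divide the same total authority among $N$ players, with $S^i=2/N$, and give each set-point to half of them. For the augmented weights, $\varepsilon=2/N$. By Theorem 2, convergence holds on the same plant for all sufficiently large even $N$.

## 5 Conclusions

Among nondegenerate populations, the classical convergence theorem for the Riccati iteration holds exactly for the balanced ones with $\Gamma\preceq2S$. On a fixed plant satisfying the assumptions of Theorem 2, convergence also holds for the heterogeneous populations described by (6). In both cases, sufficiently long individual prediction horizons approximate the equilibrium costs geometrically.

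We have not classified populations that are both degenerate and unbalanced. An example is a team with a common stage cost and different discount factors. Theorem 2 also leaves open an explicit value of $\varepsilon_0$ and the case of widely different discount factors.

## Appendix A. Proof of Theorem 1, Items 1 and 2

For a single matrix $P\succeq0$, let $M=\operatorname{diag}(\delta P,Q)$ and define

$$\varphi(P)=\Xi^\top(M+M\mathcal B\Gamma\mathcal B^\top M)\Xi,\qquad \Xi=(I+\mathcal BS\mathcal B^\top M)^{-1}\mathcal A=\operatorname{col}(F,G).$$

The inverse exists because a product of two positive semidefinite matrices has nonnegative eigenvalues. The next proposition includes the case $\Gamma=0$, which Appendix C needs.

**Proposition 2.** *Let $(\sqrt\delta A,B)$ be stabilizable, $(QC,A)$ observable and $S\succ0$. Assume that $0\prec\Gamma\preceq2S$ or $\Gamma=0$.*

1. *The map $\varphi$ has a unique positive semidefinite fixed point $P^*$. It is positive definite, and every orbit starting at $P\succeq0$ converges to it geometrically.*
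2. *If $0\prec\Gamma\prec2S$, the bounds of Theorem 1(2) hold for the orbit of zero.*
3. *If $\Gamma=0$, the derivative $D\varphi(P^*)$ has spectral radius less than one.*
4. *If $\Gamma\succ0$ or (5) holds, then $\sqrt\delta F^*$ is Schur.*

*Proof.* Replace the plant by $(\sqrt\delta A,\sqrt\delta BS^{1/2},Q^{1/2}C,Q^{1/2}DS^{1/2})$ and $\Gamma$ by $S^{-1/2}\Gamma S^{-1/2}$. This reduces the problem to $\delta=1$, $Q=I$ and $S=I$ without changing $\varphi$.

**1. An Equivalent Single-Agent Step.** Define the usual Riccati operator by

$$x^\top\mathcal R_R(P)x=\min_v\big\{\|Cx+Dv\|^2+v^\top Rv+(Ax+Bv)^\top P(Ax+Bv)\big\}.$$

It is increasing in both $R$ and $P$. Put $\Sigma(P)=\mathcal B^\top M\mathcal B=B^\top PB+D^\top D$ and $Z(P)=\Sigma(P)+2I-\Gamma$. We claim that whenever $Z(P)\succ0$,

$$\varphi(P)=\mathcal R_{R(P)}(P),\qquad R(P):=\Gamma+(I-\Gamma)Z(P)^{-1}(I-\Gamma). \tag{7}$$

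Let $g=\mathcal B^\top M\mathcal Ax$. The equilibrium input is $v=-\mathcal B^\top M\xi=-(I+\Sigma)^{-1}g$. Hence

$$x^\top\varphi(P)x=\xi^\top M\xi+v^\top\Gamma v=x^\top\mathcal A^\top M\mathcal Ax-g^\top(I+\Sigma)^{-1}Z(I+\Sigma)^{-1}g. \tag{8}$$

Since $I+\Sigma=Z-(I-\Gamma)$, expansion gives $(I+\Sigma)Z^{-1}(I+\Sigma)=\Sigma+R(P)$. The subtracted term in (8) is therefore $g^\top(\Sigma+R(P))^{-1}g$, which proves (7). The first equality in (8) also shows that $\varphi(P)\succeq\mathcal R_\Gamma(P)$ for every $P\succeq0$.

**2. Invariant Sets.** For weights $0\prec R_-\preceq R_+$, let $V_k=\mathcal R_{R_-}^k(0)$. Let $U=\mathcal R_{R_+}(U)$ be the optimal infinite-horizon cost matrix for $R_+$, which is finite by stabilizability. The $V_k$ increase, and $V_k\preceq U$. Also $V_n\succ0$, because a zero-cost trajectory has $v=0$ and $y=0$ for $n$ stages, so its initial state is zero by observability.

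Fix $\alpha\ge1$. We choose $R_\pm$ and a set $\mathcal D$ such that, for $P,P'\in\mathcal D$ and $\lambda\ge1$, we have $Z(P)\succ0$ and

$$R_-\preceq R(P)\preceq R_+,\qquad P'\succeq\lambda^{-1}P\ \Longrightarrow\ R(P')\preceq\lambda R(P)-(\lambda-1)R_-. \tag{9}$$

*Case (a): $0\prec\Gamma\prec2I$.* Take $R_-=\Gamma$, $R_+=(2I-\Gamma)^{-1}$ and $\mathcal D=\{0\preceq P\preceq\alpha U\}$. The upper bound follows from $Z\succeq2I-\Gamma$ and $\Gamma+(I-\Gamma)^2(2I-\Gamma)^{-1}=R_+$. If $P'\succeq\lambda^{-1}P$, then $Z(P')\succeq\lambda^{-1}Z(P)$, because $2I-\Gamma\succeq0$. Thus $R(P')-\Gamma\preceq\lambda(R(P)-\Gamma)$, which is the implication in (9).

*Case (b): $0\prec\Gamma\preceq2I$, with $2I-\Gamma$ singular.* The equilibrium input lies in the range of $\mathcal B^\top$. Restricting $v$ to this range and compressing $\Gamma$ leaves $\varphi$ unchanged, so we may assume that $\mathcal B$ is injective. Take $R_-=\Gamma$. Then $Z(V_n)\succeq\Sigma(V_n)\succ0$. Take $R_+=R(V_n)$ and $\mathcal D=\{V_n\preceq P\preceq\alpha U\}$. Since $R(\cdot)$ is decreasing, (9) follows as in case (a).

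*Case (c): $\Gamma=0$.* Take $R_+=I/2$, $\mathcal D=\{0\preceq P\preceq\alpha U\}$ and $R_-=2(\|\Sigma(\alpha U)\|+2)^{-2}I$. Here $R(P)=(\Sigma(P)+2I)^{-1}$ and $R(P')\preceq(\lambda^{-1}\Sigma(P)+2I)^{-1}$. Then (9) follows by applying, to each eigenvalue $s\ge0$ of $\Sigma(P)$, the inequality

$$\frac{\lambda}{s+2}-\frac1{s/\lambda+2}=\frac{2\lambda(\lambda-1)}{(s+2)(s+2\lambda)}\ge\frac{2(\lambda-1)}{(s+2)^2}.$$

In all three cases, $\mathcal R_{R_-}\preceq\varphi\preceq\mathcal R_{R_+}$ on $\mathcal D$. Since $\mathcal R_{R_+}(\alpha U)\preceq\alpha U$ and $V_{n+1}\succeq V_n$, the set $\mathcal D$ is invariant. Moreover, $\varphi^n$ maps it into $\{V_n\preceq P\preceq\alpha U\}$.

Every orbit enters $\mathcal D$ for some $\alpha$. In case (b), this follows from $\varphi^n(P)\succeq\mathcal R_\Gamma^n(0)=V_n$.

**3. Contraction.** For $P,P'\succ0$, let $\lambda(P,P')$ be the least $\lambda\ge1$ with $\lambda^{-1}P\preceq P'\preceq\lambda P$. Its logarithm is Thompson's metric, and

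$$\|P'-P\|\le(\lambda(P,P')-1)\|P\|. \tag{10}$$

Take positive definite $P,P'\in\mathcal D$, with orbits $P_k,P_k'$, and let $\lambda=\lambda(P,P')$. We show by induction that

$$P_k'\preceq\lambda P_k-(\lambda-1)V_k,\qquad P_k\preceq\lambda P_k'-(\lambda-1)V_k. \tag{11}$$

This holds for $k=0$. If it holds for $k$, then $P_k'\succeq\lambda^{-1}P_k$, so (9) applies. Given $x$, let $v$ attain the minimum in $\mathcal R_{R(P_k)}(P_k)$. Put $x^+=Ax+Bv$ and $y=Cx+Dv$. By (7),

$$\begin{aligned}x^\top P'_{k+1}x&\le\|y\|^2+v^\top R(P_k')v+(x^+)^\top P_k'x^+\\&\le\lambda\,x^\top P_{k+1}x-(\lambda-1)\big[\|y\|^2+v^\top R_-v+(x^+)^\top V_kx^+\big]\\&\le\lambda\,x^\top P_{k+1}x-(\lambda-1)\,x^\top V_{k+1}x.\end{aligned}$$

Exchanging the two orbits completes the induction.

Let $\kappa=\lambda_{\max}(V_n^{-1}\alpha U)$. Then $V_n\succeq P_n/\kappa$ and $V_n\succeq P_n'/\kappa$. By (11), the quantity $\lambda-1$ never increases, and it shrinks by the factor $1-1/\kappa$ in $n$ steps. Therefore

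$$\lambda(P_k,P_k')-1\le(1-1/\kappa)^{\lfloor k/n\rfloor}\big(\lambda(P,P')-1\big). \tag{12}$$

**4. Convergence and Rates.** Apply (10) and (12) to two consecutive points of an orbit in $\{V_n\preceq P\preceq\alpha U\}$. The increments decay geometrically, so the orbit converges geometrically to a fixed point $P^*\succeq V_n$. Any two positive semidefinite fixed points lie in a common $\mathcal D$, and they coincide by (12). This proves item 1.

In case (a), take $\alpha=1$ and $P_0=0$. Then $P_n$ and $P^*$ lie between $V_n$ and $U$, so $\lambda(P^*,P_n)-1\le\kappa(1-1/\kappa)$. Inequalities (10) and (12) give (4).

In case (c), the orbit of zero shows that $0\prec P^*\preceq U$. So for $\alpha=2$, the set $\mathcal D$ contains a neighborhood of $P^*$. For $P'$ near $P^*$, (10) and (12) give

$$\|\varphi^k(P')-P^*\|\le\text{const}\cdot(1-1/\kappa)^{\lfloor k/n\rfloor}\|P'-P^*\|.$$

The powers of $D\varphi(P^*)$ obey the same bound, which proves item 3.

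**5. Stability.** Write the limiting input as $v=Wx$. By (8),

$$P^*=G^\top G+W^\top\Gamma W+F^\top P^*F.$$

Suppose $Fz=\mu z$ with $z\ne0$ and $|\mu|\ge1$. Since $P^*\succ0$, this forces $|\mu|=1$, $Gz=0$ and $\Gamma Wz=0$. If $\Gamma\succ0$, then $Az=\mu z$ and $Cz=0$, contrary to observability. If (5) holds, the pair $(z,Wz)$ contradicts its normalized form. ∎

Now consider a balanced population. We have $\Gamma\succeq\Gamma^{ii}=S^i$ for all $i$, so $\Gamma\succeq S/N\succ0$. If all $P^i$ equal $P\succeq0$, then $H$ is nonsingular and (2) gives $\Phi^i=\varphi(P)$ for every $i$. The gains are smooth functions of $P$, so they also converge geometrically. Proposition 2 and Lemma 1 prove items 1 and 2 of Theorem 1. ∎

## Appendix B. Proof of Theorem 1, Item 3

**1. Balanced Populations with $\Gamma\not\preceq2S$.** Choose $b$ and $c$ with $b^\top Sb=c^\top Qc=1$ and $\gamma:=b^\top\Gamma b>2$. Set

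$$h=1-\frac2\gamma,\qquad a=\sqrt{\frac{1-h^2}{1+h^2/4}},\qquad q=\frac{h^3}{4+h^2}.$$

Since $(1-h^2)(1+h^2/4)<1$, we have $1-h^2<a<1$. Choose $\mu\in(a,1)$ with $a\mu>1-h^2$. The plant

$$\sqrt\delta A=\operatorname{diag}(a,\mu),\qquad \sqrt\delta B=\operatorname{col}(b^\top,0),\qquad C=c\,[\sqrt q\ \ 1],\qquad D=0$$

is admissible, and the iteration is well defined as in Appendix A. By (2), the first row $(p_k,\beta_k)$ of $P_k$ satisfies

$$p_{k+1}=q+a^2\psi(p_k)p_k,\qquad \beta_{k+1}=\sqrt q+a\mu\,\psi(p_k)\beta_k,\qquad \psi(p)=\frac{1+\gamma p}{(1+p)^2}.$$

The identity $(1-h^2)\psi(p)=1-(p-h)^2/(1+p)^2$ gives

$$p_{k+1}-h=(p_k-h)\,\frac{1+p_k(h-p_k)/(1+p_k)^2}{1+h^2/4}.$$

For $p_k\in[0,h]$, the last factor is positive and uniformly less than one. Thus $p_k\to h$, and $a\mu\psi(p_k)\to a\mu/(1-h^2)>1$. Since $\beta_k>0$ for $k\ge1$, it follows that $\beta_k\to\infty$. The coefficient of the second state in $b^\top v$ is $-\mu\beta_k/(1+p_k)$, so the gains are unbounded.

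**2. A Family of Test Plants.** Now let the population be nondegenerate. Fix $b,c$ as in Definition 2, an integer $r\ge0$ and $c'\in\mathbb R^p$, with $c'=0$ if $r>0$. For parameters $a,\omega>0$ and $\mu=1/2$, consider

$$e_{t+1}=ae_t+d_t+b^\top v_t,\qquad d_{t+1}=\mu d_t,\qquad y_t=\omega^{1/2}c\,e_{t-r}+\omega^{-1/2}c'd_t.$$

The state consists of the scalars $e,d$ and $r$ lagged copies of $e$. The plant is stabilizable. It is observable through each $Q^i$ when $c'=0$, and hence also for any fixed $c'$ when $\omega$ is large. Put

$$s_i=b^\top S^ib,\qquad \gamma_{ij}=b^\top\Gamma^{ij}b,\qquad q_i=(\delta^i)^rc^\top Q^ic,\qquad g_i=\delta^is_i\,c^\top Q^ic'.$$

The lagged copies do not feed back into $(e,d)$, and the current input does not affect their next values. So $P_k^i$ is block diagonal. Its $(e,d)$ block is zero for $k\le r$ and then follows the two-state iteration with weight $\omega q_i$ on $e^2$. We shift the index $k$ by $r$.

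Let $(\pi_k^i,\beta_k^i)$ be $\delta^is_i$ times the first row of this block, and put $\bar\pi=\sum_j\pi^j$ and $\bar\beta=\sum_j\beta^j$. Then $\det H=1+\bar\pi>0$. By (1),

$$b^\top E^iu^i=-\frac{a\pi^i}{1+\bar\pi}\,e-z^id,\qquad z^i:=\mu\beta^i+\frac{\pi^i(1-\mu\bar\beta)}{1+\bar\pi}.$$

Comparing the coefficients of $e^2$ and $ed$ in (2) gives

$$\pi^i_{k+1}=\omega\delta^is_iq_i+\frac{a^2\delta^i}{(1+\bar\pi_k)^2}\Big[\pi_k^i+s_i\sum_j\frac{\gamma_{ij}}{s_j^2}(\pi_k^j)^2\Big],$$

$$\beta^i_{k+1}=g_i+\frac{a\delta^i}{1+\bar\pi_k}\Big[z_k^i+s_i\sum_j\frac{\gamma_{ij}}{s_j^2}\pi_k^jz_k^j\Big].$$

Since all $\pi^j_k\ge0$, the first equation shows that $\pi_k^i=\omega\delta^is_iq_i+O(1)$ for $k\ge1$. Here and below, implied constants may depend on $a$, but not on $k$ or $\omega$. Define

$$\sigma_i=\frac{\delta^is_iq_i}{\sum_j\delta^js_jq_j},\qquad \Pi=I-\sigma\mathbf 1^\top,\qquad \Theta^{(r)}_{ij}=\frac{\delta^j\gamma_{ij}q_j}{s_jq_i},$$

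and put $\mathcal T=\Pi\operatorname{diag}(\sigma)\Theta^{(r)}$ and $z^\circ=\sigma+\mu\Pi g$. Since $\pi_k/(1+\bar\pi_k)=\sigma+O(\omega^{-1})$ and $\beta_1=g$, we obtain

$$z_1=z^\circ+O(\omega^{-1}),\qquad z_{k+1}=z^\circ+\mu a\mathcal Tz_k+O(\omega^{-1})(1+\|z_k\|)\quad(k\ge1). \tag{13}$$

**3. A Necessary Condition for Bounded Gains.** Suppose that the determinant in (3) is nonzero for $\Theta^{(r)}$. We show that the gains are unbounded for suitable $a$ and $\omega$ unless

$$\Theta^{(r)}z^\circ\in\mathbb R\mathbf 1. \tag{14}$$

The matrix $\Pi$ projects onto $\mathcal H=\{\zeta:\mathbf 1^\top\zeta=0\}$ along $\sigma$. Thus $\mathcal T\zeta=0$ if and only if $\Theta^{(r)}\zeta\in\mathbb R\mathbf 1$. By the determinant condition, $\mathcal T$ is invertible on $\mathcal H$. Fix $a$ so large that $\|\mu a\mathcal T\zeta\|\ge2\|\zeta\|$ on $\mathcal H$.

There is a unique $\zeta^*\in\mathcal H$ with $\zeta^*=\mu a\mathcal T(z^\circ+\zeta^*)$. If (14) fails, then $\zeta^*\ne0$. Let $\chi_k=z_k-z^\circ-\zeta^*$, and suppose that $X=\sup_{k\ge1}\|\chi_k\|$ is finite. By (13),

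$$\chi_{k+1}=\mu a\mathcal T\chi_k+O(\omega^{-1})(1+X),\qquad \chi_1=-\zeta^*+O(\omega^{-1}).$$

Applying $I-\Pi$ gives $(I-\Pi)\chi_k=O(\omega^{-1})(1+X)$ for all $k\ge1$. Applying $\Pi$ then gives

$$2\|\Pi\chi_k\|\le\|\Pi\chi_{k+1}\|+O(\omega^{-1})(1+X).$$

Taking suprema yields $X=O(\omega^{-1})(1+X)$, and so $X=O(\omega^{-1})$. For large $\omega$, this contradicts $\chi_1=-\zeta^*+O(\omega^{-1})$. Hence $z_k$ is unbounded, and so are the gains.

**4. Bounded Gains Force Balance.** Assume that the gains are bounded on all admissible test plants. We show that the population is balanced.

*Discount factors.* We have $\Theta^{(r)}_{ij}=\Theta_{ij}(\delta^j/\delta^i)^r$. The determinant in (3) for $\Theta^{(r)}$ is a linear combination of exponentials in $r$ with positive bases. It is nonzero at $r=0$, and therefore nonzero for all large $r$. For these values of $r$ and $c'=0$, (14) says that

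$$q_i^{-1}\sum_j\gamma_{ij}(\delta^jq_j)^2\quad\text{does not depend on }i. \tag{15}$$

Suppose the discount factors are not all equal, and let $\delta_+>\delta_-$ be their two largest distinct values. Recall that $\gamma_{ij}\ge0$ and $\gamma_{ii}>0$. As $r\to\infty$, the $r$th root of (15) tends to $\delta_+$ for a player with $\delta^i=\delta_+$. For a player with $\delta^i=\delta_-$, it tends to $\delta_-$ or to $\delta_+^2/\delta_-$. Neither equals $\delta_+$, so all discount factors agree.

*Output weights.* Take $r=0$. Subtracting (14) for $c'=0$ from (14) for arbitrary $c'$ gives $\Theta\Pi g\in\mathbb R\mathbf 1$. Since $\Pi g\in\mathcal H$, nondegeneracy gives $\Pi g=0$. Hence $c^\top Q^ic'/c^\top Q^ic$ does not depend on $i$.

Condition (3) is open in $(b,c)$, so the functions $\log(c^\top Q^ic)$ have equal gradients on an open set. The $Q^i$ are therefore proportional, and we rescale them to be equal.

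*Effort costs.* For $r=0$, (15) now says that $b^\top\Gamma^ib$ does not depend on $i$. This holds for $b$ in an open set, so the $\Gamma^i$ agree and the population is balanced. ∎

## Appendix C. Proof of Theorem 2

All constants in this appendix depend only on the plant, $\delta$, $S$, $Q$ and $L$.

**1. Coordinates Independent of the Population Size.** Let $w=((Y^i)_i,\bar P,\mathcal L)$. Here $Y^i$ and $\bar P$ are symmetric $n\times n$ matrices, and $\mathcal L$ is a linear map from symmetric $p\times p$ matrices to symmetric $n\times n$ matrices. We use the norm $\max_i\|Y^i\|+\|\bar P\|+\|\mathcal L\|$. Associate with $w$ the matrices

$$P^i=\mathcal L(Q^i)+Y^i,\qquad M^i=\operatorname{diag}(\delta^iP^i,Q^i),\qquad \mathcal M(W)=\operatorname{diag}(\delta\mathcal L(W),W).$$

Let $\Xi=(I+\mathcal B(\Omega_0+\Omega_1))^{-1}\mathcal A=\operatorname{col}(F,G)$, where

$$\Omega_0=S\mathcal B^\top\operatorname{diag}(\delta\bar P,Q)+\sum_jS^j\mathcal B^\top\operatorname{diag}(\delta Y^j,0),$$

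$$\Omega_1=\Big[\sum_jS^j\mathcal B^\top\mathcal M(Q^j)-S\mathcal B^\top\mathcal M(Q)\Big]+\sum_j(\delta^j-\delta)S^j\mathcal B^\top\operatorname{diag}(P^j,0).$$

Define $w_+=\mathcal F(w)$ by

$$\bar P_+=\Xi^\top\operatorname{diag}(\delta\bar P,Q)\Xi,\qquad \mathcal L_+(W)=\Xi^\top\mathcal M(W)\Xi,$$

$$Y^i_+=\delta F^\top Y^iF+(\delta^i-\delta)F^\top P^iF+\Xi^\top\Big(\sum_jM^j\mathcal B\Gamma^{ij}\mathcal B^\top M^j\Big)\Xi. \tag{16}$$

The relation $\bar P=\mathcal L(Q)$ is preserved by $\mathcal F$. When it holds, $I+\mathcal B(\Omega_0+\Omega_1)=H(P)$ and $P^i_+=\Phi^i(P)$. So the orbit of $w=0$ represents the Riccati iteration.

Let $\mathcal F_0$ be the map obtained by deleting $\Omega_1$ and the last two terms of (16). The map $(S',Q')\mapsto S'\mathcal B^\top\mathcal M(Q')$ is bilinear. Hence the bracket in $\Omega_1$ is a linear function of $\sum_jS^j\otimes Q^j-S\otimes Q$, and $\Omega_1$ is affine in $w$ with coefficients of norm $O(\varepsilon)$.

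Consider any fixed bounded set on which $(I+\mathcal B\Omega_0)^{-1}$ is uniformly bounded. Since $\sum_j\|S^j\|\le L$, the first two derivatives of $\mathcal F_0$ are uniformly bounded there. By (6), for small $\varepsilon$ the map $\mathcal F$ is defined there and

$$\|\mathcal F-\mathcal F_0\|_{C^1}=O(\varepsilon). \tag{17}$$

**2. The Unperturbed Orbit.** Along the $\mathcal F_0$-orbit $w_k^\circ$ of zero, all $Y^i$ vanish. The component $\bar P$ follows the map $\varphi$ of Appendix A with $\Gamma=0$. By Proposition 2, it converges to some $P^\circ$, and the corresponding matrix $\sqrt\delta F^\circ$ is Schur.

The component $\mathcal L$ obeys the affine recursion

$$\mathcal L_{k+1}(W)=\delta F_k^\top\mathcal L_k(W)F_k+G_k^\top WG_k.$$

Its coefficients converge, and the limiting linear part has spectral radius less than one. Hence $\mathcal L_k$ converges too. So $w_k^\circ$ converges to a fixed point $w^\circ$, and this orbit does not depend on the population. By compactness, the bounds of Step 1 hold on a neighborhood of fixed radius of $\{w_k^\circ\}_k\cup\{w^\circ\}$.

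**3. Uniform Linear Stability.** In the order $(Y,\bar P,\mathcal L)$, the derivative $\mathcal J=D\mathcal F_0(w^\circ)$ is block lower triangular, because $Y=0$ at $w^\circ$. Its diagonal blocks are

$$Y^i\mapsto\delta(F^\circ)^\top Y^iF^\circ,\qquad D\varphi(P^\circ),\qquad \mathcal L\mapsto\delta(F^\circ)^\top\mathcal L(\cdot)F^\circ.$$

By Proposition 2, their powers decay geometrically with uniform constants. The off-diagonal blocks are uniformly bounded. Therefore $\|\mathcal J^k\|\le c_3\rho_1^k$ for uniform constants $c_3$ and $\rho_1\in(0,1)$.

The norm $|w|=\sup_{k\ge0}\rho_1^{-k}\|\mathcal J^kw\|$ satisfies $\|w\|\le|w|\le c_3\|w\|$ and $|\mathcal Jw|\le\rho_1|w|$.

**4. Perturbation.** Let $\rho=(1+\rho_1)/2$. The bound on second derivatives and (17) give a uniform radius $r_0>0$ with the following property. For small $\varepsilon$, the map $\mathcal F$ is $\rho$-Lipschitz on the ball $|w-w^\circ|\le r_0$. Since $|\mathcal F(w^\circ)-w^\circ|=O(\varepsilon)$, it maps this ball into itself when $\varepsilon$ is small. It then has a unique fixed point $w^*=w^\circ+O(\varepsilon)$ in the ball.

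Choose a uniform $k_1$ with $|w^\circ_{k_1}-w^\circ|\le r_0/2$. By (17) and induction, the $\mathcal F$-orbit of zero is well defined and within $O(\varepsilon)$ of $w_k^\circ$ for $k\le k_1$. For small $\varepsilon$, it therefore enters the ball and converges to $w^*$ at rate $\rho$.

This proves invertibility, convergence and the stated bound. Finally, $\sqrt{\delta^i}F^*=\sqrt\delta F^\circ+O(\varepsilon)$ is Schur for small $\varepsilon$. By (2), all $P^{i*}\succeq0$, so Lemma 1 shows that $K^*$ is an FNE. ∎

## Appendix D. Proof of Theorem 3

Let $\Lambda_k^j=\mathcal B^\top M_k^j\Xi_k$, evaluated along the Riccati iteration. By Appendices A and C, $\max_j\|\Lambda_k^j-\Lambda^{j*}\|=O(\rho^k)$ for some $\rho<1$. Put $\tilde\Lambda^j=\Lambda^j_{T^j-1}$. By (1), the closed-loop matrices and stage cost matrices under the finite-horizon strategies are

$$\operatorname{col}(\tilde F,\tilde G)=\mathcal A-\mathcal B\sum_jS^j\tilde\Lambda^j,\qquad \tilde W^i=\tilde G^\top Q^i\tilde G+\sum_j(\tilde\Lambda^j)^\top\Gamma^{ij}\tilde\Lambda^j.$$

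The sums $\sum_j\|S^j\|$ and $\sum_j\|\Gamma^{ij}\|$ are bounded. So these matrices differ from their values at the limiting FNE by $O(\rho^{T_h})$.

For large $T_h$, every $\sqrt{\delta^i}\tilde F$ therefore lies in a fixed closed ball of Schur matrices that also contains $\sqrt{\delta^i}F^*$. The realized cost matrix is the unique solution of

$$\tilde P^i=\tilde W^i+\delta^i\tilde F^\top\tilde P^i\tilde F.$$

On that ball, and for bounded $\tilde W^i$, this solution is a Lipschitz function of $(\sqrt{\delta^i}\tilde F,\tilde W^i)$. At the limiting FNE it equals $P^{i*}$. Hence $\|\tilde P^i-P^{i*}\|=O(\rho^{T_h})$, which gives the cost bound. Under the assumptions of Theorem 2, every constant used here is independent of the population. ∎
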